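# When is feedback necessary? Tight bounds for maximal independent set selection with preset probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the maximal independent set algorithm of Afek et al., all active nodes beep independently with a common probability taken from a preset schedule. Scott, Jeavons and Xu showed that every schedule needs $\Omega(\log^2 n)$ steps on some networks, whereas local feedback gives $O(\log n)$ steps on all of them. Here we determine how far this separation extends. On networks with no $K_{t,t}$ subgraph, the best schedule takes $\Theta(\min\{t,\log n\}\log n)$ steps in the worst case. Thus for fixed $t$ logarithmic time is possible without feedback, even though the degrees may be polynomially large and highly irregular. A dichotomy follows: on any class of graphs that contains an edge and is closed under induced subgraphs and disjoint unions, the optimal time for a schedule is either $\Theta(\log n)$ or $\Theta(\log^2 n)$. On the random graph $G(n,1/2)$ we show that the optimal expected time for a schedule is $\Theta(\log n\log\log n)$. Finally, for fixed $t$, a logarithmic-time schedule for $K_{t,t}$-free networks can use $O(1)$ expected beeps per node if it is given a polynomial bound on $n$. Without any information about $n$, it must use $\Omega(\log n)$ on some of these networks.

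## 1. INTRODUCTION

A maximal independent set (MIS) in a network is a set of pairwise non-adjacent nodes such that every other node has a neighbour in the set. Selecting one without central control is a basic task of distributed computing. The randomised algorithms of Luby [13] and of Alon, Babai and Itai [5] take $O(\log n)$ rounds on a network with $n$ nodes. Khoury and Schild have recently shown that $\Omega(\log n/\log\log n)$ rounds are needed even with messages of unlimited size [11].

Afek *et al.* [1] derived a particularly simple algorithm from the selection of sensory organ precursors in the fruit fly. At step $i$, every active node beeps with probability $p_i$. A node that beeps while all its neighbours are silent is selected, and it and its neighbours become inactive. We call the sequence $p_1,p_2,\ldots$ a *schedule*. It is fixed in advance, so an active node remembers nothing that it has heard. Suitable schedules terminate in $O(\log^2 n)$ steps, whether or not $n$ is known [1, 3].

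For arbitrary networks this cannot be improved. Afek, Alon and Bar-Joseph [2] proved a lower bound of $\Omega(\log^2 n)$ using disjoint complete bipartite graphs of many sizes, and Scott, Jeavons and Xu [14] proved one using disjoint cliques. The latter authors also showed how to avoid the bound. In their algorithm each node halves its own probability when it hears a beep, and otherwise doubles it, up to $1/2$. This takes $O(\log n)$ expected steps and $O(1)$ expected beeps per node, with no knowledge of the network (see also [9]). Ghaffari [7] later obtained local running time bounds for a closely related rule.

These results leave open which networks actually require feedback. Both lower bounds use very dense components. So do the experiments in [14], where the schedule of [3] took about $\log^2 n$ steps on $G(n,1/2)$ and the feedback algorithm about $2.5\log n$. On the other side, the argument of [1] gives $O(\log\Delta\log n)$ steps for maximum degree $\Delta$, which is no improvement when degrees are polynomial in $n$. We know of no earlier bound below $O(\log^2 n)$ for schedules even on graphs without 4-cycles.

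The absence of short cycles is known to help in stronger models. Barenboim, Elkin, Pettie and Schneider [6, Section 8] and Khoury and Schild [10] give fast degree reduction procedures for graphs of girth at least seven. In those algorithms neighbours exchange numerical values, and nodes respond to their surroundings. The difficulty with a schedule is that one probability must serve nodes of all degrees at once.

## 2. RESULTS

Call a graph *$K_{t,t}$-free* if it does not contain the biclique $K_{t,t}$ as a subgraph, induced or otherwise. Our main result is that the optimal worst-case time of a schedule on such graphs is
$$\Theta(\min\{t,\log n\}\cdot\log n),$$
with constants independent of $t\ge2$ (Theorems 1 and 4). The schedule that achieves this depends on $t$ but not on $n$.

At one extreme, the $\Omega(\log^2 n)$ bound of [2, 14] survives when all bicliques have logarithmic size, and it fails when they are asymptotically smaller. At the other, for fixed $t$ a schedule matches the $O(\log n)$ bound of the feedback algorithm. This covers all graphs without 4-cycles. For each fixed $\varepsilon>0$ it also covers, with high probability, all subgraphs of $G(n,n^{-\varepsilon})$.

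The result settles the need for feedback in every class of graphs closed under induced subgraphs and disjoint unions. If the class excludes some biclique, a schedule achieves $O(\log n)$ steps. Otherwise every schedule needs $\Omega(\log^2 n)$. One fixed schedule has the optimal order of growth on all such classes (Corollary 11).

We next consider the random networks used in the experiments of [14]. Feedback does help there, but by much less than those experiments suggest. For almost every graph, the best schedule takes $\Theta(\log n\log\log n)$ expected steps (Theorem 12).

| Networks | Optimal expected time of a schedule |
|---|---|
| All graphs [1, 2, 14] | $\Theta(\log^2 n)$ |
| $K_{t,t}$-free graphs, $2\le t\le\log n$ | $\Theta(t\log n)$ |
| $G(n,1/2)$, with high probability | $\Theta(\log n\log\log n)$ |

Table 1: Running times without feedback. The first two rows are worst-case bounds over the class.

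Feedback keeps one advantage even on graphs without 4-cycles. A schedule can combine logarithmic time with $O(1)$ expected beeps per node on these graphs if it is given a polynomial bound on their size. A logarithmic-time schedule with no information about the size needs $\Omega(\log n)$ beeps per node on some of them (Theorem 13).

The main work is in the upper bound. We attach to each node a counter, used only in the analysis, which records how much danger the node has recently survived. The counters let us show that the removal of nodes has much the same effect on a crowded neighbourhood as the lowering of probabilities has in [14].

## 3. LOWER BOUND FOR NETWORKS WITHOUT LARGE BICLIQUES

A schedule may be any sequence in $[0,1]$, and all beeps are chosen independently. The process *terminates* when no vertex is active, and the selected vertices then form an MIS. Unless stated otherwise, degrees and neighbourhoods $\Gamma(v)$ refer to the graph induced by the active vertices, and implied constants are absolute. We write $\log$ for the logarithm to base 2.

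**THEOREM 1.** *There are constants $c>0$ and $n_0$ with the following property. For all $t\ge2$ and $n\ge n_0$ there is a $K_{t,t}$-free graph with at most $n$ vertices on which every schedule has probability at most $\exp(-n^{1/4})$ of terminating within $c\min\{t,\log n\}\log n$ steps.*

As in [2, 14], we use the fact that a single step can be useful at only a few scales. Let $f(x)=xe^{-x}$. For every $x\ge0$,
$$\sum_{j\in\mathbb Z}f(2^jx)\le3. \tag{1}$$
Indeed, the terms with $2^jx\le1$ sum to at most 2, and the others sum to at most $f(1)+f(2)+f(4)+\cdots<1$. We will also use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

Call a graph on $N\ge2$ vertices *dense* if its minimum degree is at least $N/4$.

**LEMMA 2.** *In a dense graph on $N$ vertices, a step with probability $p$ selects no vertex with probability at least $\exp(-256f(pN/4))$.*

PROOF. Put $x=pN/4$. Some vertex is selected with probability at most $Np(1-p)^{N/4}\le4f(x)$. If $f(x)\le1/8$, the result follows from $1-4f(x)\ge e^{-8f(x)}$.

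Otherwise $x<4$, so $pN<16$. If $p\le1/2$, then with probability at least $e^{-32}$ no vertex beeps. If $p>1/2$, then $N<32$, and with probability at least $2^{-32}$ every vertex beeps. In either event nothing is selected, and $e^{-32}\ge e^{-256f(x)}$. □

**PROPOSITION 3.** *Let $n$ be sufficiently large and let $1\le J\le\frac14\log n$ be an integer. For $j=1,\ldots,J$, let $H_j$ be a dense graph on $2^j$ vertices. Let $G$ consist of $\lceil\sqrt n\rceil$ disjoint copies of each $H_j$. Then $G$ has at most $n$ vertices, and every schedule has probability at most $\exp(-n^{1/4})$ of terminating on $G$ within $T=\lfloor J\ln n/3072\rfloor$ steps.*

PROOF. There are at most $2n^{1/4}\lceil\sqrt n\rceil\le n$ vertices. By (1), some $j\le J$ satisfies
$$\sum_{i\le T}f(p_i2^j/4)\le\frac{3T}{J}\le\frac{\ln n}{1024}.$$
By Lemma 2, each copy of $H_j$ remains wholly active for $T$ steps with probability at least $n^{-1/4}$. The copies evolve independently, so the probability that none does so is at most $(1-n^{-1/4})^{\sqrt n}\le\exp(-n^{1/4})$. □

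PROOF OF THEOREM 1. By Proposition 3, it suffices to find a dense $K_{t,t}$-free graph $H_j$ on $N=2^j$ vertices for each $1\le j\le\max\{1,t/10\}$.

If $N<2t$, take a clique. Otherwise $2\le j\le t/10$ and $2^j\ge20j$, so $N\ge256$. In this case consider $G(N,1/2)$. By Hoeffding's inequality it fails to be dense with probability at most $Ne^{-N/9}<1/2$. It contains $K_{t,t}$ with probability at most $N^{2t}2^{-t^2}\le2^{-4t^2/5}<1/2$. Hence a suitable graph exists. □

## 4. UPPER BOUND FOR NETWORKS WITHOUT LARGE BICLIQUES

The schedule of [1] spends $\Theta(\log n)$ steps on each halving of the maximum degree. We do the same once the degrees are at most $2^{O(t)}$. For larger degrees we let the probability rise geometrically at every step.

Throughout, put $\gamma=10^{-3}$ and $\rho=1+\gamma$. The absolute constants $m_0$ and $c_0$ below are those of Proposition 9.

*Definition 1.* A *$(\Delta,m)$-ramp* consists of $m$ steps with probabilities $\rho^i/(4\Delta)$, for $i=0,\ldots,m-1$.

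For integers $t\ge2$ and $L\ge1$, the *block* $B(t,L)$ is constructed as follows. Start with $\Delta=2^L$. While $\Delta\ge1$, let $m$ be the largest integer with $(4\rho^{40m})^{t+1}\le\Delta$, and append one *stage*:

- If $m\ge m_0$, append $\lceil4L/(c_0m^2)\rceil$ copies of the $(\Delta,m)$-ramp, and replace $\Delta$ by $\Delta\rho^{-m/2}$. This is a *ramp stage*.
- Otherwise, append $64L$ steps with probability $1/(4\Delta)$, and replace $\Delta$ by $\Delta/2$. This is a *plain stage*.

When $\Delta<1$, end the block with one step of probability 1.

The schedule $\Sigma_t$ is the concatenation of $B(t,1),B(t,2),B(t,4),B(t,8),\ldots$.

**THEOREM 4.** *Let $t\ge2$. On every $K_{t,t}$-free graph with $n\ge2$ vertices, $\Sigma_t$ terminates within $O(\min\{t,\log n\}\log n)$ steps, both in expectation and with probability at least $1-n^{-3}$.*

We start with some estimates for a single step with probability $p$. Adapting the terminology of [14], call an active vertex $w$ *light* if $p|\Gamma(w)|\le1/4$. Let $\ell(u)$ be $p$ times the number of light neighbours of $u$, and let $\xi_w$ be the indicator that $w$ beeps.

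If $W$ is a set of light neighbours of $u$, then
$$\mathbf 1[u\text{ becomes inactive}]\ \ge\ \sum_{w\in W}\xi_w\Bigl(1-\sum_{z\in(W\cup\Gamma(w))\setminus\{w\}}\xi_z\Bigr). \tag{2}$$
To see this, note that the term for $w$ is positive only if $w$ is the sole vertex of $W\cup\Gamma(w)$ to beep. This happens for at most one $w$, and that vertex is then selected. The expectation of the right side of (2) is at least
$$p|W|\,\bigl(\tfrac34-p|W|\bigr). \tag{3}$$

**LEMMA 5.** *If $0<p\le1/4$, an active vertex $u$ becomes inactive with probability at least $\min\{\ell(u)/2,\,1/16\}$.*

PROOF. Take $W$ as large as possible subject to $p|W|\le1/4$. Then $p|W|\ge\min\{\ell(u),1/8\}$, and (3) applies. □

We use the absence of bicliques only through the following property. A graph is *$(\Delta,\eta)$-sparse* if its maximum degree is at most $\Delta$ and, for every vertex $v$, at most $\eta\Delta$ vertices have more than $\eta\Delta$ neighbours in $\Gamma(v)$. This property passes to induced subgraphs.

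**LEMMA 6.** *Let $0<\eta\le1$ and $\Delta\ge(4/\eta)^{t+1}$. Every $K_{t,t}$-free graph of maximum degree at most $\Delta$ is $(\Delta,\eta)$-sparse.*

PROOF. We count as Kővári, Sós and Turán do [12]. Note that $\eta\Delta\ge2t$. So a vertex with more than $\eta\Delta$ neighbours in $\Gamma(v)$ is a common neighbour of at least $(\eta\Delta/2)^t$ ordered $t$-tuples of distinct vertices of $\Gamma(v)$. There are at most $\Delta^t$ tuples, and each has fewer than $t$ common neighbours. Hence the number of such vertices is at most $t(2/\eta)^t\le(4/\eta)^t\le\eta\Delta$. □

In the next two lemmas, $R$ exceeds a sufficiently large absolute constant, and we assume that
$$\eta=R^{-40},\qquad\eta\Delta\ge1,\qquad 0<p\le R/\Delta,\qquad\text{the active graph is }(\Delta,\eta)\text{-sparse}. \tag{4}$$
In particular $p\le\eta R$.

**LEMMA 7.** *Under (4), an active vertex $v$ with $\ell(v)>0$ remains active with probability at most $4/\ell(v)$.*

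PROOF. Let $W$ be the set of light neighbours of $v$, and write $\ell=p|W|\le R$. Let $X$ count the vertices of $W$ that are selected. Each is selected with probability between $3p/4$ and $p$, so $\mathbb EX\ge3\ell/4$.

The selection events of adjacent vertices have non-positive covariance. For distinct non-adjacent vertices $w,w'$ with $s$ common neighbours, the covariance is
$$p^2(1-p)^{|\Gamma(w)\cup\Gamma(w')|}\bigl(1-(1-p)^s\bigr)\le p^2\min\{1,ps\}.$$
For each $w$, at most $\eta\Delta$ choices of $w'$ have $s>\eta\Delta$. Therefore
$$\operatorname{Var}X\le|W|\bigl(p+\eta\Delta p^2+|W|p^3\eta\Delta\bigr)\le\ell(1+\eta R+\eta R^2)\le2\ell.$$
Chebyshev's inequality gives $\mathbb P[X=0]\le4/\ell$. □

The next lemma shows that the neighbours of a vertex lose a predictable amount of weight. Estimates of this kind are familiar from the semi-random method [4].

**LEMMA 8.** *Assume (4), and let $v$ be active. Let $S\subseteq\Gamma(v)$ be a set of vertices $u$ with $\ell(u)\ge1/32$, carrying weights $0\le\omega_u\le R^9/\Delta$. With probability at least $1-2e^{-R}$, the vertices of $S$ that remain active have total weight at most*
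$$\frac{63}{64}\sum_{u\in S}\omega_u+\frac1R.$$

PROOF. Write $\omega=\sum_{u\in S}\omega_u\le R^9$. Call a vertex *exceptional* if it has more than $\eta\Delta$ neighbours in $\Gamma(v)$. Exceptional vertices contribute at most $p\eta\Delta\le\eta R$ to any $\ell(u)$. Since also $p\le\eta R$, each $u\in S$ has a set $W_u$ of light, non-exceptional neighbours with
$$1/40\le p|W_u|\le1/32.$$

Apply (2) to each $W_u$, multiply by $\omega_u$, and sum. The weight that becomes inactive is at least $Y-Z$, where
$$Y=\sum_wa_w\xi_w,\qquad Z=\sum_{(w,z):\,w\ne z}b_{wz}\xi_w\xi_z.$$
Here $a_w$ is the total weight of those $u$ with $w\in W_u$, and $b_{wz}$ is the total weight of those $u$ with $w\in W_u$ and $z\in W_u\cup\Gamma(w)$. By (3),
$$\mathbb E[Y-Z]\ge\tfrac1{40}\bigl(\tfrac34-\tfrac1{32}\bigr)\omega\ge\omega/64.$$
Also $\mathbb EY\le R^9$ and $\mathbb EZ\le\frac1{32}\cdot\frac9{32}\,\omega\le R^9/100$.

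Put $a=\eta R^9=R^{-31}$. As the sets $W_u$ contain no exceptional vertices, we have $b_{wz}\le a_w\le a$. As $|W_u|\le\Delta$, we also have
$$\sum_zb_{wz}\le2a\Delta,\qquad\sum_wb_{wz}\le a_z\Delta+\sum_{w\in\Gamma(z)}a_w\le2a\Delta. \tag{5}$$

The Chernoff bound for a sum of independent variables in $[0,a]$ gives
$$\mathbb P\Bigl[Y<\mathbb EY-\frac1{2R}\Bigr]\le\exp\Bigl(-\frac1{8R^2\cdot aR^9}\Bigr)\le e^{-R}.$$

For $Z$ we estimate a high moment, in the manner of [8]. Let $r=\lceil R^{11}\rceil$. By (5), conditioning on any given set of at most $2r$ vertices all beeping increases the expectation of $Z$ by at most
$$2r\cdot4a\Delta p+4r^2a\le12r^2a\le\frac1{4R}.$$
Expanding $Z^s$ into monomials, we deduce that $\mathbb EZ^{s+1}\le(\mathbb EZ+1/(4R))\,\mathbb EZ^s$ for $s<r$. Hence, by Markov's inequality,
$$\mathbb P\Bigl[Z>\mathbb EZ+\frac1{2R}\Bigr]\le\Bigl(\frac{\mathbb EZ+1/(4R)}{\mathbb EZ+1/(2R)}\Bigr)^r\le\exp(-r/R^{10})\le e^{-R},$$
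where we used $\mathbb EZ+1/(2R)\le R^9/4$. Outside these two events, $Y-Z\ge\omega/64-1/R$. □

We can now analyse a ramp. It is important that the exponent below is quadratic in the length of the ramp.

**PROPOSITION 9.** *There are constants $c_0>0$ and $m_0$, with $\rho^{m_0/2}\ge2$, for which the following holds. Let $m\ge m_0$, $R=\rho^m$ and $\eta=R^{-40}$, and suppose that $\eta\Delta\ge1$. Run a $(\Delta,m)$-ramp on a $(\Delta,\eta)$-sparse graph. For each vertex $v$, the probability that $v$ is then active with degree greater than $\Delta/\sqrt R$ is at most $\exp(-c_0m^2)$.*

PROOF. We take $m_0$ large enough for all the estimates below. For $0\le i\le m$ put $p_i=\rho^i/(4\Delta)$. Time $i$ is the moment after $i$ steps, and step $i$ leads from time $i$ to time $i+1$. We write $\Gamma_i$ and $\ell_i$ for the values at time $i$. Condition (4) holds at every step.

Here is the idea. A vertex with many light neighbours is unlikely to survive, so the concern is a vertex whose neighbours are numerous but not light. As the probability rises, a vertex can leave the light range only by surviving steps at which it was in danger. We give it extra weight for each such step, but too little to make up for its chance of being removed. The weight is withdrawn at steps when it is not in danger. Apart from the contribution of light vertices, the weight of a neighbourhood therefore shrinks. So a neighbourhood can gain weight only when it contains many light vertices, and then Lemma 7 applies.

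Set $k_0(v)=0$ for every $v$. Call an active vertex $v$ *exposed* at step $i$ if $\ell_i(v)\ge\rho^{k_i(v)}/32$, and set
$$k_{i+1}(v)=\begin{cases}k_i(v)+2&\text{if }v\text{ is exposed at step }i,\\ \max\{k_i(v)-1,\,0\}&\text{otherwise.}\end{cases}$$
Note that $k_{i+1}(v)$ is determined at time $i$, and is at most $2m$. Define
$$\Phi_i(v)=p_i\sum_{u\in\Gamma_i(v)}\rho^{4k_i(u)}.$$
Call $v$ *bad* at time $i$ if it is active and $\Phi_i(v)>\rho^{k_i(v)}/4$. No vertex is bad at time 0. If $v$ is active and not bad, then
$$p_i|\Gamma_i(v)|\le\rho^{k_i(v)}/4. \tag{6}$$

We divide the rest of the proof into three claims.

**CLAIM 1.** *Condition on the history up to time $i<m$. If $v$ is not bad and has at most $1/(32p_i)$ bad neighbours, then $v$ is bad at time $i+1$ with probability at most $2e^{-R}$.*

We may assume that $v$ is active. A neighbour $u$ contributes $\phi_u=p_i\rho^{4k_i(u)}$ to $\Phi_i(v)$. If it remains active, it contributes $\omega_u=p_{i+1}\rho^{4k_{i+1}(u)}\le R^9/\Delta$ to $\Phi_{i+1}(v)$. There are three cases.

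1. If $u$ is exposed, then $\omega_u=\rho^9\phi_u$ and $\ell_i(u)\ge1/32$.
2. If $u$ is not exposed and $k_i(u)\ge1$, then $\omega_u=\rho^{-3}\phi_u$.
3. If $u$ is not exposed and $k_i(u)=0$, then $\omega_u=\rho\phi_u=\rho p_i$. By (6), such a vertex is light or bad.

Let $z$ be $p_i$ times the number of neighbours of the third kind. Then $z\le\Phi_i(v)$ and $z\le\ell_i(v)+1/32$.

Apply Lemma 8 to the exposed neighbours. Since $\frac{63}{64}\rho^{12}\le1$ and $1/R\le\gamma/8$, with probability at least $1-2e^{-R}$ either $v$ becomes inactive or
$$\Phi_{i+1}(v)\le\rho^{-3}\Phi_i(v)+(\rho-\rho^{-3})z+\gamma/8.$$
Suppose that this inequality holds, and write $M=\rho^{k_i(v)}\ge1$. If $v$ is exposed, we use $z\le\Phi_i(v)\le M/4$ to get
$$\Phi_{i+1}(v)\le\rho M/4+\gamma/8\le\rho^2M/4.$$
If $v$ is not exposed, then $z\le M/16$. Since $\rho-\rho^{-3}\le4\gamma$ and $\rho^{-1}-\rho^{-3}\ge3\gamma/2$, we get
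$$\Phi_{i+1}(v)\le\bigl(\rho^{-3}+\gamma+\gamma/2\bigr)M/4\le\rho^{-1}M/4.$$
In both cases $\Phi_{i+1}(v)\le\rho^{k_{i+1}(v)}/4$, as required.

**CLAIM 2.** *Each vertex is bad at time $m$ with probability at most $e^{-R/2}$.*

Let $q_i$ be the maximum over $v$ of the probability that $v$ is bad at time $i$. By Markov's inequality, a given vertex has more than $1/(32p_i)$ bad neighbours with probability at most $32p_i\Delta q_i\le8Rq_i$. So Claim 1 gives
$$q_{i+1}\le(1+8R)q_i+2e^{-R}.$$
As $q_0=0$, we obtain $q_m\le2(9R)^me^{-R}$. This is at most $e^{-R/2}$ for large $m$, because $R=\rho^m$.

Call step $i$ *critical* for $v$ if $v$ is exposed and $k_i(v)\ge m/4$.

**CLAIM 3.** *The probability that $v$ survives at least $m/9$ critical steps is at most $\rho^{-m^2/45}$.*

At a critical step $\ell_i(v)\ge R^{1/4}/32$. By Lemma 7, the conditional probability that $v$ survives the step is at most $128R^{-1/4}\le R^{-1/5}$. Whether a step is critical is determined before its beeps are chosen. Multiplying over successive critical steps gives the bound $R^{-m/45}$, as claimed.

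Finally, suppose that at time $m$ the vertex $v$ is active, is not bad, and has degree greater than $\Delta/\sqrt R$. By (6), $\rho^{k_m(v)}>\sqrt R$, so $k_m(v)>m/2$. The counter starts at 0, and it rises only at exposed steps, by 2 each time. Hence $v$ has survived at least $m/8-1\ge m/9$ critical steps. By Claims 2 and 3, the probability in the proposition is at most $e^{-R/2}+\rho^{-m^2/45}$. This is at most $\exp(-c_0m^2)$ for a suitable $c_0>0$. □

Say that a run of a block *succeeds* if, at the end of every stage, the maximum degree is at most the new value of $\Delta$. In a successful run all active vertices are isolated before the last step, so the process terminates.

**PROPOSITION 10.** *The block $B(t,L)$ has $O(\min\{t,L\}L)$ steps. On any $K_{t,t}$-free graph with at most $2^L$ vertices, it succeeds with probability at least $1-2^{-3L}$. If $t\ge L$, the same holds for every graph with at most $2^L$ vertices.*

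PROOF. Suppose that the maximum degree is at most $\Delta$ at the start of a stage, and fix a vertex $v$. Degrees never increase, so if $v$ violates the new bound at the end of the stage, it does so throughout the stage.

In a ramp stage, Lemma 6 allows us to apply Proposition 9 to each ramp in turn. So $v$ violates the new bound with probability at most $e^{-4L}$. In a plain stage all active vertices are light. By Lemma 5, at each step a vertex of degree greater than $\Delta/2$ becomes inactive with probability at least $1/16$. This again gives $e^{-4L}$.

Every stage at least halves $\Delta$, so there are at most $L+1$ stages. The total failure probability is at most $(L+1)2^Le^{-4L}\le2^{-3L}$. A ramp stage requires $2^L\ge4^{t+1}$. So if $t\ge L$ there are none, and no assumption about bicliques is used.

It remains to count steps. Plain stages occur only when $\log\Delta=O(t)$, so they use $O(\min\{t,L\}L)$ steps. A ramp stage has at most $m+4L/(c_0m)$ steps, and it reduces $\log\Delta$ by $\frac m2\log\rho$. The terms $m$ therefore sum to $O(L)$.

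For the other terms, let $M$ be a power of 2. The values of $\log\Delta$ that give $M\le m<2M$ form an interval of length $40(t+1)M\log\rho$. So at most $80(t+1)+1$ ramp stages have $m$ in this range. Summing over $M$ shows that the sum of $1/m$ over all ramp stages is $O(t)$. Thus ramp stages use $O(tL)$ steps, and they occur only if $t<L$. □

PROOF OF THEOREM 4. Let $L_0$ be the least power of 2 that is at least $\log n$. The blocks up to and including $B(t,2^sL_0)$ have total length $O(4^s\min\{t,L_0\}L_0)$. Whatever has happened earlier, Proposition 10 applies to the active graph at the start of $B(t,2^sL_0)$. So the process continues beyond this block with probability at most $2^{-3\cdot2^sL_0}$. Taking $s=0$ gives the probability bound, and summing over $s\ge0$ gives the expectation. □

**COROLLARY 11.** *Let $\mathcal C$ be a class of graphs that is closed under induced subgraphs and disjoint unions, and contains a graph with an edge. The optimal worst-case expected time of a schedule, over graphs in $\mathcal C$ with at most $n$ vertices, is*

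- *$\Theta(\log n)$, if there is a $t$ such that all graphs in $\mathcal C$ are $K_{t,t}$-free;*
- *$\Theta(\log^2 n)$, otherwise.*

*Here the constants may depend on $\mathcal C$. A single schedule attains these bounds for all such classes. Its expected time is $O(\log^2 n)$ on every graph, and $O(t\log^2t\cdot\log n)$ on $K_{t,t}$-free graphs for every $t\ge2$.*

PROOF. For integers $a\ge1$ and $b\ge0$, give the block $B(2^a,2^b)$ the cost $a^22^{a+b}$. For each $b\ge0$, take an additional copy of $B(2^{b+1},2^b)$ with cost $4^b$. Concatenate all these blocks in order of cost. Those of cost at most $X$ have total length $O(X+\sum_aX/a^2)=O(X)$. Now argue as in the proof of Theorem 4. For a $K_{t,t}$-free graph use the blocks with $a=\lceil\log t\rceil$, and for an arbitrary graph use the additional copies. This gives both upper bounds.

Since $K_2\in\mathcal C$, Proposition 3 with $J=1$ gives the lower bound $\Omega(\log n)$. Suppose that graphs in $\mathcal C$ contain arbitrarily large bicliques. Applying Ramsey's theorem to each side of a biclique, we find arbitrarily large cliques or arbitrarily large induced bicliques. So $\mathcal C$ contains every $K_s$ or every $K_{s,s}$. Either family supplies a dense graph on $2^j$ vertices for every $j\ge1$, and Proposition 3 with $J=\lfloor\frac14\log n\rfloor$ gives $\Omega(\log^2 n)$. □

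## 5. TIGHT BOUNDS FOR DENSE RANDOM NETWORKS

The random graph $G(n,1/2)$ contains bicliques of logarithmic size, so Theorem 4 gives only $O(\log^2 n)$ there. However, the process on this graph passes through each scale just once. It is then enough to make the failure probability at each scale polynomially small in $\log n$, and we show that a cost of this order is unavoidable.

**THEOREM 12.** *There are constants $c,C>0$ and a schedule $\Sigma$, independent of $n$, such that $G=G(n,1/2)$ has the following properties with probability tending to 1.*

*(a) The expected time of $\Sigma$ on $G$ is at most $C\log n\log\log n$.*

*(b) Every schedule, even one chosen with knowledge of $G$, takes more than $c\log n\log\log n$ steps on $G$ with probability at least $1/2$.*

PROOF. Let $h=\lfloor\frac12\log n\rfloor$. For a vertex set $I$, let $U(I)$ be the set of vertices outside $I$ with no neighbour in $I$. By the Chernoff bound and a union bound, with probability tending to 1 we have
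$$0.99\,n2^{-|I|}\le|U(I)|\le1.01\,n2^{-|I|}\qquad\text{whenever }|I|\le h+1. \tag{7}$$
By the first moment method, with probability tending to 1 there is no independent set with more than $2\log n$ vertices. Fix a graph with both properties.

*Part (a).* For $L\ge2$ let $s=\lceil32\ln(400L(L+1))\rceil$. Define a block $A(L)$ with one stage for each $D=2^L,2^{L-1},\ldots,1$, consisting of $s$ steps with probability $1/(4D)$. End the block with one step of probability 1. Its length is $O(L\log L)$.

Let $L\ge\log n$. We aim to maintain the invariant that, at the start of stage $D$, at most $D/4$ active vertices have degree greater than $D$. This holds for $D=2^L$.

Suppose that it holds at the start of stage $D$, and hence throughout the stage. Choosing an independent set greedily shows that at most $2L(D+1)$ active vertices have degree at most $D$. So there are at most $5LD$ active vertices. A vertex of degree greater than $D/2$ has at least $D/4$ light neighbours, so by Lemma 5 it becomes inactive with probability at least $1/32$ at each step. By Markov's inequality, more than $D/8$ such vertices remain after the stage with probability at most
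$$40Le^{-s/32}\le\frac1{10(L+1)}.$$

Thus with probability at least $9/10$ the invariant holds all the way to $D=1/2$. At that point no edges remain, and the last step terminates the process. This is true whichever vertices were active at the start of the block. Let $\Sigma$ be the concatenation of $A(2),A(4),A(8),\ldots$. Successive lengths grow by a factor of at most 4, so the expected time is $O(\log n\log\log n)$.

*Part (b).* Fix a schedule, and put $r=\lfloor h/12\rfloor$ and $T=\lfloor r\ln r/9216\rfloor$. If $I$ is the set selected so far, then the active set is $U(I)$. We call $k=|I|$ the *level*, and write $N=|U(I)|$. By (7), the process cannot terminate at a level below $h$.

Suppose that $k<h$. Applying (7) to $I$ and $I\cup\{v\}$ shows that every active $v$ has degree at least $0.48N-1$, so the active graph is dense. Moreover, for distinct non-adjacent active vertices $u$ and $v$,
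$$|\Gamma(u)\setminus\Gamma(v)|=|U(I\cup\{v\})|-|U(I\cup\{u,v\})|-1\ge N/5.$$
Let $X$ be the number of vertices selected in a step with probability $p$. Given that $v$ is selected, any other vertex is selected with probability at most $pe^{-pN/5}$. Hence $\mathbb EX^2\le(1+5/e)\mathbb EX\le3\,\mathbb EX$. The Cauchy–Schwarz inequality now gives
$$\mathbb EX\le3\,\mathbb P[X\ge1]. \tag{8}$$

Call a step *productive* if it is among the first $T$, starts at a level below $h$, and selects some vertex. By (8), the first $r$ productive steps (or all of them, if there are fewer) select at most $3r\le h/4$ vertices in expectation. So the probability of terminating by time $T$ with at most $r$ productive steps is at most $1/4$.

To bound the probability of more than $r$ productive steps, put
$$w_k=\sum_{i\le T}f(p_in2^{-k}/8).$$
By (1), $\sum_kw_k\le3T$. Call a level $k<h$ *neglected* if $w_k\le6T/r$. All but at most $r/2$ of the levels below $h$ are neglected.

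At level $k<h$, writing $y=p_in2^{-k}/8$, we have $y\le p_iN/4\le3y$, and so $f(p_iN/4)\le3f(y)$. By Lemma 2, whenever the process enters a neglected level, it stays there until time $T$ with conditional probability at least
$$\exp(-768w_k)\ge\exp(-4608T/r)\ge r^{-1/2}.$$
Productive steps start at distinct levels. So to make more than $r$ of them, the process must leave at least $r/2$ neglected levels by time $T$. This has probability at most $(1-r^{-1/2})^{r/2}=o(1)$. Altogether, it terminates by time $T$ with probability at most $1/4+o(1)$. □

## 6. BIT COMPLEXITY

As in [14], we measure communication by the number of beeps. Announcing a selection costs at most one further signal per node. The feedback algorithm needs $O(1)$ expected beeps per node without knowing the size of the network. Experiments in [14] indicated that the number grows with $n$ for the schedule of [3], which also has no knowledge of the size, but stays bounded for the schedule of [1], which does. Part (b) below shows that growth on some networks is unavoidable for every polylogarithmic-time schedule that does not depend on $n$.

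**THEOREM 13.** *(a) For all $t,N\ge2$ there is a schedule such that, on every $K_{t,t}$-free graph with at most $N$ vertices, the expected time is $O(\min\{t,\log N\}\log N)$ and each vertex beeps $O(1)$ times in expectation.*

*(b) Let $\beta\ge1$, and suppose that one fixed schedule has expected time $O(\log^\beta n)$ on $n$-vertex perfect matchings for all even $n$. Then for infinitely many $n$ there is a $K_{2,2}$-free graph on $n$ vertices on which the expected total number of beeps is $\Omega(n\log^{1/\beta}n)$. The implied constant may depend on the schedule and on $\beta$.*

PROOF. *Part (a).* Repeat the block $B(t,L)$, where $L=\lceil\log N\rceil$. By Proposition 10 the expected number of blocks started is at most 2, which gives the time bound.

Divide each block into *units*: its ramps, the individual steps of its plain stages, and its last step. A unit is *valid* if the maximum degree at its start is at most the current $\Delta$. A block contains an invalid unit with conditional probability at most $2^{-3L}$, and it has $O(L^2)$ steps. So invalid units contribute $O(1)$ expected beeps at each vertex.

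Now condition on the history up to the start of a valid unit, and let $v$ be active. We claim that the expected number of beeps of $v$ in the unit is at most $2/\gamma$ times the probability that $v$ becomes inactive in it. Since $v$ becomes inactive only once, summing over units then proves (a).

**Case 1.** The unit is a single step, or it is a $(\Delta,m)$-ramp and $v$ starts with degree at most $\Delta/R$, where $R=\rho^m$. Then $v$ is light throughout. Each of its beeps leads to its selection with probability at least $3/4$, and the claim follows.

**Case 2.** The unit is a ramp and $v$ starts with degree greater than $\Delta/R$. The probabilities in the ramp sum to at most $R/(4\gamma\Delta)\le1/(4\gamma R)$, since $\Delta\ge R^2$. At the first step all vertices are light, so by Lemma 5 that step makes $v$ inactive with probability at least $1/(8R)$. Again the claim follows.

*Part (b).* Write $P(T)=\sum_{i\le T}p_i$. An isolated edge survives $T$ steps with probability
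$$\prod_{i\le T}\bigl(1-2p_i(1-p_i)\bigr)\ge e^{-4P(T)}.$$
By hypothesis and Markov's inequality, on a matching with $2^s$ edges the process terminates with probability at least $1/2$ within some time $T=O(s^\beta)$. This forces $2^se^{-4P(T)}\le1$. As $P$ is non-decreasing, it follows that $P(T)=\Omega(T^{1/\beta})$ for all large $T$.

We now find a graph on which most vertices stay active for logarithmically many steps. Let $J$ be large and put $T=\lfloor J/10^4\rfloor$. By (1) there is a $d=2^j$, with $J<j\le2J$, such that
$$\sum_{i\le T}f(p_id/4)\le3\cdot10^{-4}.$$
Let $G$ be the incidence graph of the points and non-vertical lines of the plane $\mathbb F_d^2$. It is $d$-regular and $K_{2,2}$-free, and has $n=2d^2$ vertices. In particular $T=\Theta(\log n)$.

Call an active vertex *depleted* if it has fewer than $d/4$ active neighbours. Let $Y$ count the vertices selected during the first $T$ steps while not depleted. Then
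$$\mathbb EY\le2d^2\sum_{i\le T}p_ie^{-p_id/4}=8d\sum_{i\le T}f(p_id/4)\le d/400.$$
So $Y\le d/100$ with probability at least $1/2$. On this event, we show by induction that the set $S_i$ of vertices inactive after $i\le T$ steps has size at most $d^2/10$.

Assume this for $S_{i-1}$. Any two vertices of $G$ have at most one common neighbour. So if $d/4$ vertices each had at least $3d/4$ of their neighbours in $S_{i-1}$, we would have
$$|S_{i-1}|\ge\frac d4\cdot\frac{3d}4-\frac12\Bigl(\frac d4\Bigr)^2>\frac{d^2}{10},$$
a contradiction. Hence fewer than $d/4$ vertices are selected while depleted during steps $1,\ldots,i$. Each of these makes at most $d/4$ vertices inactive, including itself. Therefore
$$|S_i|\le d^2/16+(d+1)Y\le d^2/10,$$
which completes the induction.

The expected number of active vertices at each of the first $T$ steps is thus at least $n/4$. So the expected number of beeps is at least $nP(T)/4=\Omega(n\log^{1/\beta}n)$. □

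## 7. CONCLUSION

The $\Omega(\log^2 n)$ barrier for preset probabilities is caused by large bicliques. Once $K_{t,t}$ is excluded, the optimal worst-case time is $\Theta(\min\{t,\log n\}\log n)$. For fixed $t$, the removal of nodes regulates contention well enough to give logarithmic time without feedback. On dense random networks the best schedule exceeds logarithmic time by a factor of order $\log\log n$. Even on networks without 4-cycles, however, no schedule has all three properties of the algorithm of Scott, Jeavons and Xu: logarithmic time, a bounded expected number of beeps per node, and no knowledge of the size of the network.

We have not tried to optimise constants, and those in Theorem 4 are very large. Our lower bounds concern the model of [1, 14], in which nodes beep independently with a common probability. It would be interesting to know whether they remain true when each node may follow its own preset pattern of beeps, with arbitrary correlations over time.
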